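# A Short Proof of δ-Passivity for Three Cones of Hybrid Learning Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Certório, Chang, Martins, Nuzzo and Shoukry studied conic combinations of the best response rule, a continuous separable excess payoff target rule and a continuous impartial pairwise comparison rule. They proved that such a combination is δ-passive in three cases: the excess payoff component is absent, the pairwise comparison rates are nondecreasing, or there are two strategies. We give one short, self-contained proof of all three cases, with the same storage and dissipation functions and for all Filippov solutions. The hardest step of the original proof, a constrained optimization argument, is replaced by one application of Jensen's inequality to a function of one variable. We also show by example that, with three or more strategies, a combination outside these cases need not be δ-passive.

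## 1. Introduction

In a population game, a learning rule specifies the rates at which agents change strategy in response to payoffs [2]. Hofbauer and Sandholm [3] used Lyapunov functions to show that several classes of rules converge to the Nash equilibria of contractive games. Fox and Shamma [4] identified the underlying property of the rule, now called δ-passivity, and used it to treat payoffs generated by dynamical systems.

### 1.1 Earlier Work on Passivity for Hybrid Learning Rules

A hybrid rule mixes rules from different classes [6]. Certório et al. [1] established δ-passivity for three cones of hybrids of the best response (BR), separable excess payoff target (SEPT) and impartial pairwise comparison (IPC) rules. Their result is applied in [9]. A different approach to hybrid rules assumes that the payoff mechanism is counterclockwise dissipative, and does not establish δ-passivity of the rule (see [10]). We know of no proof of the theorems of [1] other than the original one.

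That proof takes the δ-passivity of each class as its starting point, adds the storage functions, and bounds the cross terms. The difficult cross term is the derivative of the IPC storage function along the SEPT vector field. The appendix of [1] handles it by sorting the payoffs, posing a minimization problem on the simplex, and relaxing it to a linear program. It then constructs Karush–Kuhn–Tucker multipliers and checks their feasibility by comparing two families of difference quotients.

We keep the plan of adding storage functions and discarding cross terms, and we use two other known ideas. The first is that the coefficients of the IPC storage function are ordered oppositely to the payoffs. This underlies the Lyapunov arguments of [7, 3], and Zusai [8] develops it into a general principle about gains from revision. The second is the envelope argument for differentiating the largest payoff, as in [3]. Jensen's inequality has been applied to evolutionary dynamics before, for a different purpose: the elimination of dominated strategies [11].

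### 1.2 Contributions and Structure of the Paper

Let $x$ be the population state and $p$ the payoff vector. The IPC storage function is an average $\sum_i x_iH(p_i)$ of a nonincreasing function $H$ of one variable, and $H$ is convex when the IPC rates are nondecreasing. The new step is to evaluate $H$ at the mean payoff $p'x$, which need not be the payoff of any strategy. A SEPT rule moves agents only to strategies $j$ with $p_j>p'x$, and for these

$$H(p_j)\le H(p'x)\le\sum_i x_iH(p_i).$$

So the SEPT flow cannot increase the IPC storage function. This line replaces the optimization argument of [1]. The lemma containing it also gives the sign of every other cross term, so the three cones are treated together. We do not assume that the individual classes are δ-passive.

Sections 2–4 give the definitions, §5 states the theorem, and §6 contains its entire proof. Section 7, which the proof does not use, answers a question raised in [1, §8] by exhibiting hybrid rules that are not δ-passive. Section 8 concludes.

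## 2. Framework

We use the setting of [1]. There are $n\ge2$ strategies, the population state lies in $\mathbb X:=\{x\in\mathbb R^n_{\ge0}\mid\sum_ix_i=1\}$, and the payoff vector lies in $\mathbb R^n$.

**Notation.** A prime denotes transposition. The excess payoff of strategy $j$ is $\hat p_j:=p_j-p'x$. The set of best responses to $p$ is $\mathfrak B(p):=\{y\in\mathbb X\mid p'y=\max_ip_i\}$.

### 2.1 Learning Rules

A learning rule $\mathcal T$ assigns a rate $\mathcal T_{ij}(x,p)\ge0$ to switches from $i$ to $j$. Its vector field is $\mathcal V_i:=\sum_j(x_j\mathcal T_{ji}-x_i\mathcal T_{ij})$. Equivalently,

$$g'\mathcal V=\sum_{i,j}x_i\mathcal T_{ij}\,(g_j-g_i)\qquad\text{for all }g\in\mathbb R^n.\tag{1}$$

### 2.2 Filippov Solutions

A payoff trajectory $p:[0,\infty)\to\mathbb R^n$ is *valid* if it is locally absolutely continuous. Given such a trajectory, a *Filippov solution* is a locally absolutely continuous $x:[0,\infty)\to\mathbb X$ that satisfies, at almost every time,

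$$\dot x\in\mathfrak V(x,p):=\bigcap_{r>0}\overline{\mathrm{co}}\,\{\mathcal V(x,q)\mid\|q-p\|\le r\}.\tag{2}$$

## 3. δ-Passivity and the Canonical Classes

**Definition 1 (δ-passivity [1, §3]).** A rule is *δ-passive* if there are a locally Lipschitz storage function $\mathcal S\ge0$ and a continuous dissipation function $\mathcal P\ge0$ on $\mathbb X\times\mathbb R^n$ with the following two properties. For every valid $p$ and every Filippov solution $x$, the function $s(t):=\mathcal S(x(t),p(t))$ satisfies

$$\dot s\le\dot p'\dot x-\mathcal P(x,p)\quad\text{almost everywhere.}\tag{3a}$$

For every $(x,p)\in\mathbb X\times\mathbb R^n$,

$$\mathcal P(x,p)=0\iff\mathcal S(x,p)=0\iff x\in\mathfrak B(p).\tag{3b}$$

### 3.1 Canonical Classes of Learning Rules

A *rate function* is a continuous function on $\mathbb R$ that is zero on $(-\infty,0]$ and positive on $(0,\infty)$. Continuity reflects the standing convention of [1, §2.1] that discontinuities come only from the best response rule.

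**Definition 2 (Canonical rules).** Let $\phi_j$ and $\psi_j$, $1\le j\le n$, be rate functions, and let $\mathcal Y(p)$ be the uniform distribution on the strategies of largest payoff. The BR, SEPT and IPC rules are

$$\mathcal T^{\rm BR}_{ij}:=\mathcal Y_j(p),\qquad\mathcal T^{\rm SEPT}_{ij}:=\phi_j(\hat p_j),\qquad\mathcal T^{\rm IPC}_{ij}:=\psi_j(p_j-p_i).$$

The BR vector field is $\mathcal V^{\rm BR}=\mathcal Y(p)-x$. For the other two rules, (1) reads

$$g'\mathcal V^{\rm SEPT}=\sum_j\phi_j(\hat p_j)\,(g_j-g'x),\tag{4}$$

$$g'\mathcal V^{\rm IPC}=\sum_{i,j}x_i\,\psi_j(p_j-p_i)\,(g_j-g_i).\tag{5}$$

### 3.2 Storage and Dissipation Functions

Suppressing the dependence on $x$ and $p$, put

$$\Phi:=\sum_j\phi_j(\hat p_j),\qquad H(u):=\sum_j\int_0^{p_j-u}\psi_j(\tau)\,d\tau,\qquad h_i:=H(p_i).$$

In this notation, the functions associated with the three classes in [1, §3.2] are

$$\begin{aligned}
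\mathcal S^{\rm BR}&:=\max_ip_i-p'x,&\qquad\mathcal P^{\rm BR}&:=\max_ip_i-p'x,\\
\mathcal S^{\rm SEPT}&:=\sum_j\int_0^{\hat p_j}\phi_j(\tau)\,d\tau,&\mathcal P^{\rm SEPT}&:=\Phi\,p'\mathcal V^{\rm SEPT},\\
\mathcal S^{\rm IPC}&:=h'x,&\mathcal P^{\rm IPC}&:=-h'\mathcal V^{\rm IPC}.
\end{aligned}$$

## 4. Hybrid Learning Rules

From now on, the index $c$ ranges over $\{\mathrm{BR},\mathrm{SEPT},\mathrm{IPC}\}$.

**Definition 3 (Hybrid rule).** A *hybrid rule* is a rule $\mathcal T=\sum_c\alpha^c\mathcal T^c$ whose weights $\alpha^c\ge0$ are not all zero. We associate with it the functions

$$\mathcal S:=\sum_c\alpha^c\mathcal S^c,\qquad\mathcal P:=\sum_c(\alpha^c)^2\,\mathcal P^c.\tag{6}$$

## 5. Main Result

**Theorem 1 (Certório et al. [1]).** *Let $\mathcal T$ be a hybrid rule for which at least one of the following holds:*

- *(i) $\alpha^{\rm SEPT}=0$;*
- *(ii) every $\psi_j$ is nondecreasing;*
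- *(iii) $n=2$.*

*Then $\mathcal T$ is δ-passive, with $\mathcal S$ and $\mathcal P$ given by (6).*

Cases (i), (ii) and (iii) are Theorems 1, 2 and 3 of [1], respectively. None of them requires the $\phi_j$ to be monotone.

## 6. Auxiliary Results and Proofs

Given $(x,p)$ and a best response $y\in\mathfrak B(p)$, write

$$v^{\rm BR}:=y-x,\qquad v^{\rm SEPT}:=\mathcal V^{\rm SEPT}(x,p),\qquad v^{\rm IPC}:=\mathcal V^{\rm IPC}(x,p).$$

Allowing any $y\in\mathfrak B(p)$ accounts for solutions that slide along a tie in payoffs. The first lemma gives all the signs we need, and the second is the chain rule.

**Lemma 1.** *Let $G:\mathbb R\to\mathbb R$ be nonincreasing and let $g_i:=G(p_i)$. Then $g'v^{\rm BR}\le0$ and $g'v^{\rm IPC}\le0$. If $G$ is convex or $n=2$, then also $g'v^{\rm SEPT}\le0$.*

*Proof.* Strategies of largest payoff minimize $g_i$, so $g'y\le g'x$. A nonzero term of (5) has $p_j>p_i$, and hence $g_j\le g_i$. A nonzero term of (4) has $p_j>p'x$. If $G$ is convex, Jensen's inequality then gives

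$$g_j=G(p_j)\le G(p'x)\le\sum_ix_iG(p_i)=g'x.$$

If $n=2$, then $p_j>p'x$ makes $j$ the better of the two strategies, so again $g_j\le g'x$. ∎

**Lemma 2.** *Consider any hybrid rule, a valid $p$ and a Filippov solution $x$, and let $s:=\mathcal S(x,p)$ with $\mathcal S$ as in (6). At almost every time there is $y\in\mathfrak B(p)$ such that $\dot x=\sum_c\alpha^cv^c$, and*

$$\dot s=\dot p'\dot x-\alpha^{\rm BR}\,p'\dot x-\alpha^{\rm SEPT}\,\Phi\,p'\dot x+\alpha^{\rm IPC}\,h'\dot x.\tag{7}$$

*Proof.* For $q$ near $p$, every strategy that is best for $q$ is best for $p$, so $\mathcal Y(q)\in\mathfrak B(p)$. The SEPT and IPC fields are continuous. Hence, as $q\to p$, the distance from $\mathcal V(x,q)$ to the compact convex set $\{\sum_c\alpha^cv^c\mid y\in\mathfrak B(p)\}$ tends to zero. This set therefore contains $\mathfrak V(x,p)$, which proves the first claim.

At almost every $t>0$, the inclusion (2) holds and the locally absolutely continuous functions $x$, $p$ and $m:=\max_ip_i$ are differentiable. Fix such a $t$ and a corresponding $y$. The function $\tau\mapsto m(\tau)-p(\tau)'y$ is nonnegative and vanishes at $t$, so $\dot m=\dot p'y$ there. Differentiating, and using (4) and (5) with $g=\dot p$, we get

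$$\begin{aligned}
\tfrac{d}{dt}\mathcal S^{\rm BR}&=\dot p'y-\dot p'x-p'\dot x&&=\dot p'v^{\rm BR}-p'\dot x,\\
\tfrac{d}{dt}\mathcal S^{\rm SEPT}&=\sum_j\phi_j(\hat p_j)(\dot p_j-\dot p'x-p'\dot x)&&=\dot p'v^{\rm SEPT}-\Phi\,p'\dot x,\\
\tfrac{d}{dt}\mathcal S^{\rm IPC}&=\sum_{i,j}x_i\psi_j(p_j-p_i)(\dot p_j-\dot p_i)+h'\dot x&&=\dot p'v^{\rm IPC}+h'\dot x.
\end{aligned}$$

Multiplying by the weights and adding gives (7). ∎

### 6.1 Proof of Theorem 1

For fixed $p$, we have

$$\frac{dH}{du}(u)=-\sum_j\psi_j(p_j-u).$$

Thus $H$ is nonincreasing, and it is strictly decreasing on $(-\infty,\max_ip_i]$. In case (ii) the derivative is nondecreasing in $u$, so $H$ is convex.

*The inequality (3a).* Lemma 1, applied to $G(u)=-u$ and to $G=H$, gives

$$\alpha^c\,p'v^c\ge0\quad\text{and}\quad\alpha^c\,h'v^c\le0\qquad\text{for every }c.$$

The hypothesis of the theorem is used only here, for the term $\alpha^{\rm SEPT}h'v^{\rm SEPT}$. That term vanishes in case (i), and Lemma 1 covers it in cases (ii) and (iii).

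We may therefore bound $p'\dot x$ and $-h'\dot x$ from below by keeping any one term of $\dot x=\sum_c\alpha^cv^c$. Since $\Phi\ge0$, this yields

$$p'\dot x\ge\alpha^{\rm BR}\mathcal P^{\rm BR},\qquad\Phi\,p'\dot x\ge\alpha^{\rm SEPT}\mathcal P^{\rm SEPT},\qquad-h'\dot x\ge\alpha^{\rm IPC}\mathcal P^{\rm IPC}.$$

Substituting these bounds into (7) gives (3a).

*Regularity and the equivalence (3b).* The function $\mathcal S^{\rm BR}$ is locally Lipschitz, $\mathcal S^{\rm SEPT}$ and $\mathcal S^{\rm IPC}$ are continuously differentiable, and each $\mathcal P^c$ is continuous. It remains to check that each of these six functions is nonnegative and vanishes exactly when $x\in\mathfrak B(p)$.

- For BR, this is the definition of $\mathfrak B(p)$.
- By (4), $\mathcal P^{\rm SEPT}=\Phi\sum_j\phi_j(\hat p_j)\hat p_j$. Like $\mathcal S^{\rm SEPT}$, it is positive if some $\hat p_j>0$, that is, if $x\notin\mathfrak B(p)$, and it is zero otherwise.
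- By (5), $\mathcal P^{\rm IPC}=\sum_{i,j}x_i\psi_j(p_j-p_i)(h_i-h_j)$, while $\mathcal S^{\rm IPC}=\sum_{i,j}x_i\int_0^{p_j-p_i}\psi_j$. Since $p_j>p_i$ implies $h_i>h_j$, the $(i,j)$ term of either sum is positive if $x_i>0$ and $p_j>p_i$, and is zero otherwise. Such a pair exists exactly when $x\notin\mathfrak B(p)$.

The weights are not all zero, so (3b) follows. ∎

## 7. An Example Outside the Three Cones

It is asked in [1, §8] whether every hybrid rule is δ-passive. Lemma 1 suggests looking for a failure where $H$ is not convex. We take the rate $[u]_+e^{-u}$, where $[u]_+:=\max\{u,0\}$, from a two-strategy example in [1, §5].

**Proposition 1.** *Let $n\ge3$. For all sufficiently small $\varepsilon>0$, the hybrid rule*

$$\mathcal T_{ij}(x,p)=\varepsilon\,[\hat p_j]_++[p_j-p_i]_+\,e^{-(p_j-p_i)}$$

*does not satisfy Definition 1 for any choice of storage and dissipation functions.*

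*Proof.* Here $\phi_j(u)=[u]_+$, $\psi_j(u)=[u]_+e^{-u}$ and $(\alpha^{\rm BR},\alpha^{\rm SEPT},\alpha^{\rm IPC})=(0,\varepsilon,1)$. The vector field is locally Lipschitz and leaves $\mathbb X$ invariant, so each valid $p$ and each initial state determine a continuously differentiable solution.

We first show that any storage function $\tilde{\mathcal S}$ equals the function $\mathcal S$ of (6). For smooth storage functions, this reflects the known condition $\nabla_p\tilde{\mathcal S}=\mathcal V$ (see [5]). Put $D:=\tilde{\mathcal S}-\mathcal S$. Start at $x^0\in\mathbb X$, and let the payoff move at constant speed from $p^0$ to $p^1$ during $[0,\eta]$. Subtracting (7) from (3a) cancels $\dot p'\dot x$ and leaves $\frac{d}{dt}D(x,p)\le K$ almost everywhere, with $K$ independent of $\eta$. Also, $x(\eta)=x^0+O(\eta)$. Integrating and letting $\eta\to0$ gives $D(x^0,p^1)\le D(x^0,p^0)$.

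Since $p^0$ and $p^1$ are arbitrary, $D$ does not depend on $p$. It vanishes at $p=0$, because $\mathfrak B(0)=\mathbb X$. Hence $\tilde{\mathcal S}=\mathcal S$.

Now write $\varepsilon=L^{-3}$, and take the constant payoff and initial state

$$p=L\,(0,19,20,0,\dots,0)',\qquad x(0)=\big(\tfrac1{10},0,\tfrac9{10},0,\dots,0\big)'.$$

At time zero,

$$p'x=18L,\qquad\Phi=3L,\qquad v^{\rm SEPT}=L\,\big(-\tfrac3{10},1,-\tfrac7{10},0,\dots,0\big)',\qquad p'v^{\rm SEPT}=5L^2.$$

All positive payoff differences lie in $[L,20L]$, and $\int_0^aue^{-u}du=1-(1+a)e^{-a}$. As $L\to\infty$, it follows that $h$ stays bounded, $(h_1,h_2,h_3)=(2,1,0)+O(Le^{-L})$, and $v^{\rm IPC}=O(Le^{-L})$. Because $p$ is constant, $s$ is continuously differentiable, and (7) gives

$$\dot s(0)=(h-\varepsilon\Phi p)'(\varepsilon v^{\rm SEPT}+v^{\rm IPC})=\tfrac25L^{-2}-15L^{-3}+O(Le^{-L}).$$

For large $L$ this is positive, so $\dot s>0$ on an interval. But (3a) requires $\dot s\le0$ almost everywhere when $p$ is constant. ∎

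## 8. Conclusions

The three δ-passivity theorems of [1] follow from the chain rule and one fact about averages. At fixed payoffs, the BR and IPC flows do not increase the population average of any nonincreasing function of payoff. The SEPT flow has the same property when the function is also convex, or when there are two strategies. Nondecreasing IPC rates enter only because they make $H$ convex, and Proposition 1 shows that this assumption cannot simply be removed when $n\ge3$. We do not characterize all δ-passive hybrid rules.

## References

[1] J. Certório, K. Chang, N. C. Martins, P. Nuzzo, Y. Shoukry, Passivity tools for hybrid learning rules in large populations, arXiv:2407.02083 (2024).

[2] W. H. Sandholm, *Population Games and Evolutionary Dynamics*, MIT Press, 2010.

[3] J. Hofbauer, W. H. Sandholm, Stable games and their dynamics, *Journal of Economic Theory* 144 (2009) 1665–1693.

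[4] M. J. Fox, J. S. Shamma, Population games, stable games, and passivity, *Games* 4 (2013) 561–583.

[5] S. Park, J. S. Shamma, N. C. Martins, Passivity and evolutionary game dynamics, arXiv:1803.07744 (2018).

[6] W. H. Sandholm, Pairwise comparison dynamics and evolutionary foundations for Nash equilibrium, *Games* 1 (2010) 3–17.

[7] M. J. Smith, The stability of a dynamic model of traffic assignment: an application of a method of Lyapunov, *Transportation Science* 18 (1984) 245–252.

[8] D. Zusai, Gains in evolutionary dynamics: a unifying and intuitive approach to linking static and dynamic stability, arXiv:1805.04898 (2018, revised 2020).

[9] M. S. Hankins, J. Certório, T. Jeng, N. C. Martins, Nash equilibrium learning in large populations with first-order payoff modifications, arXiv:2504.16222 (2025).

[10] T. Jeng, N. C. Martins, Learning in large populations with anticipatory payoffs: Bregman meets Willems and Lyapunov, arXiv:2610.04086 (2026).

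[11] J. Hofbauer, J. W. Weibull, Evolutionary selection against dominated strategies, *Journal of Economic Theory* 71 (1996) 558–573.
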